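# THE WORST-CASE RATE OF TWO MONOTONIC ALGORITHMS FOR A QUASICOMPLEMENTARITY PROBLEM WITH PIECEWISE POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Zan and Zeng proved that two algorithms, SCP and SA, converge monotonically for the problem $\min\{Au-f,\,u-Bu\}=0$ in $R^n$. We add to their hypotheses that $A$ (on polyhedral pieces) and $B$ are piecewise polynomial of degrees at most $\alpha$ and $\beta$. For $n\ge2$ and $D=\max\{\alpha,\beta\}\ge2$, we prove that the worst-case error of both algorithms, started at a subsolution, has exact order $k^{-1/(\mu-1)}$, where $\mu=\beta D^{n-1}$. The extremal example also resists acceleration. If an algorithm may move through subsolutions inside freely chosen affine subspaces of dimension $r$, where $D^r<\mu$, its error is still at least $ck^{-(r+1)/(\mu-D^r)}$. Suitable moves of this kind always give $O(k^{-(r+1)/(\mu-r-1)})$.

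Key words: Quasicomplementarity problem, Monotonic convergence, Schwarz algorithm, Convergence rate, Lower bound.

## 1. Introduction

Let $A,B:R^n\to R^n$ and $f\in R^n$, where $n\ge2$. The quasicomplementarity problem (QCP) asks for $u\in R^n$ with

$$\Phi(u):=\min\{Au-f,\ u-Bu\}=0. \tag{1}$$

Its supersolutions and subsolutions form the sets $S_1=\{\Phi\ge0\}$ and $S_2=\{\Phi\le0\}$. We write $N=\{1,\dots,n\}$ and $e=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm.

We make two assumptions throughout. The first is that of Zhou, Zan and Zeng [12].

**(H)** $B$ is continuous and order-preserving, and $Bv\le b$ for a fixed $b$ and all $v$. $A$ is continuous, and $(Av,v-b)/\|v\|\to\infty$ as $\|v\|\to\infty$. $A$ is strictly T-monotonic: $(Au-Av,(u-v)^+)>0$ whenever $(u-v)^+\ne0$.

**(P)** $R^n$ is a finite union of closed convex polyhedra on each of which $A$ is polynomial of degree at most $\alpha$. It is also a finite union of semialgebraic sets on each of which $B$ is polynomial of degree at most $\beta$.

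Here $\alpha,\beta\ge1$ are integers. Such operators are locally Lipschitz [9]. Put

$$D=\max\{\alpha,\beta\},\qquad \mu=\beta D^{n-1}.$$

The sequential algorithm SCP and the Schwarz algorithm SA of [12] reduce (1) to ordinary complementarity problems (CP). That paper proves convergence but gives no rate. We study their increasing iterates and prove, for $D\ge2$, that the error is $O(k^{-1/(\mu-1)})$ (Theorem 1). We then construct, for all such $n,\alpha,\beta$, an example attaining this order (Theorem 3).

On this example, solving true QCPs on proper subdomains does not improve the exponent. Searching through subsolutions in subspaces of dimension $r$, with $D^r<\mu$, improves it at most to $(r+1)/(\mu-D^r)$. This is nearly sharp, since suitable searches always attain $(r+1)/(\mu-r-1)$ (Theorem 2). For linear $A$ and piecewise quadratic $B$, the number of steps needed to halve the error can be doubly exponential in $n$, even with $r=n-1$.

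Fast convergence for QCP is known under concavity assumptions [6], and under contraction and semismoothness assumptions [2]. For polynomial fixed point systems with nonnegative coefficients, plain iteration can be sublinear, but Newton's method converges monotonically and at least linearly [5]. Our example shows that no search along segments of subsolutions has this property for all order-preserving quadratic systems.

Passing from a Hölder error bound to a sublinear rate is standard (see [4]), and explicit error bounds for polynomial complementarity problems are given in [8]. For a maximum of polynomials of degree $d$ with a strict local minimum, Kollár [7] obtains the growth exponent $\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n$. In our setting the order structure gives a one-sided bound without the binomial factor, and the solution need not be isolated.

The example combines the classical chain $z_i=z_{i-1}^d$ (see [7]) with a rank-one term that enforces the order structure, in the spirit of Smale [10]. Counting the segments needed to follow a thin tube is an idea used for interior point methods [1].

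## 2. Monotonic Algorithms of Rank $r$

**Algorithm SA** [12]

$1^0$. Choose sets with $N_1\cup\dots\cup N_m=N$, choose $u^0\in S_2$, and set $k:=0$.

$2^0$. For each $i$ find $u^{k,i}$, equal to $u^k$ outside $N_i$, with
$$\min\{Au^{k,i}-f,\ u^{k,i}-Bu^k\}_j=0,\qquad j\in N_i .$$

$3^0$. Set $u^{k+1}:=\max_i u^{k,i}$ and $k:=k+1$, and return to $2^0$.

For $m=1$ this is Algorithm SCP, $u^{k+1}=Fu^k$, where $w=Fu$ solves the CP $\min\{Aw-f,w-Bu\}=0$.

We use the following consequences of (H), proved in [12, Lemmas 1, 2, 4, 5 and Theorem 2]. The operator $F$ is well defined and order-preserving. The set $S_2$ is bounded above and closed under finite maxima. The iterates of SA lie in $S_2$, satisfy $u^k\le u^{k,i}\le u^{k+1}$, and converge to a solution $u^*$ of (1). Being closed, $S_2$ also contains the supremum of each of its nonempty subsets.

**Lemma 1.** *(a) If $v\le w$ and $v_j=w_j$, then $(Av)_j\ge(Aw)_j$ and $\Phi_j(v)\ge\Phi_j(w)$.*

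*(b) If $u\in S_2$, then $u\le Fu\in S_2$. If $w\in S_1$, then $Fw\le w$.*

*(c) The iterates of SA satisfy $u^{k+1}\le Fu^k$, and $u^*$ is the least supersolution above $u^0$.*

*Proof.* For (a), increase $v_j$ by $t>0$, apply T-monotonicity to the resulting vector and $w$, and let $t\to0$. The claim for $\Phi$ follows because $Bv\le Bw$.

Next we note a comparison principle. For $M\subset N$ and $\psi\in R^n$,

$$\left.\begin{array}{ll}\min\{Av-f,v-\psi\}\le0\le\min\{Aw-f,w-\psi\}&\text{on }M\\ v\le w&\text{outside }M\end{array}\right\}\ \Longrightarrow\ v\le w. \tag{2}$$

Indeed, if $v_j>w_j$, then $j\in M$ and $v_j>\psi_j$, so $(Av)_j\le f_j\le(Aw)_j$. Thus $(Av-Aw,(v-w)^+)\le0$, which forces $v\le w$.

The inequalities in (b) follow from (2) with $M=N$. Then $BFu\ge Bu$ gives $Fu\in S_2$. Taking $M=N_i$ gives $u^{k,i}\le Fu^k$. Finally, if $w\in S_1$ and $u^k\le w$, then $u^{k+1}\le Fw\le w$. This proves (c). ∎

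We now define a larger class of algorithms. Say that $w$ is *behind* $u$ if $w_j\le u_j$ for at least one $j$. For $u\in S_2$ and an integer $r\ge0$, let $C_r(u)$ be the union of all connected subsets of $S_2$ which contain a point behind $u$ and lie in an affine subspace of dimension at most $r$. Put

$$F_ru=F(\sup C_r(u)).$$

Then $F_r:S_2\to S_2$ is order-preserving, and $F_ru\ge Fu\ge u$.

**Algorithm M($r$)**

$1^0$. Choose $u^0\in S_2$ and set $k:=0$.

$2^0$. Choose any $u^{k+1}\in S_2$ with $u^k\le u^{k+1}\le F_ru^k$.

$3^0$. Set $k:=k+1$ and return to $2^0$.

We call its output a *sequence of rank $r$*. The choices may use complete knowledge of the problem. One step allows any number of parallel searches, followed by their maximum and an exact global CP solve. We measure the error by

$$\delta_k=\frac1n\sum_{j\in N}|u^*_j-u^k_j|.$$

**Remark 1.** SCP and SA have rank $0$ by Lemma 1. So does the variant of SA that computes $u^{k,i}\ge u^k$ by solving the QCP $\Phi_j=0$, $j\in N_i$, on subdomains $N_i\ne N$. Indeed, each such $u^{k,i}$ is a subsolution behind $u^k$.

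Rank $1$ includes every over-relaxation, extrapolation or Newton step along a segment of subsolutions. The Newton steps $d\ge0$ of [5] for $u=Bu$ are of this kind, since nonnegative coefficients give $B(u+sd)\ge Bu+sB'(u)d\ge u+sd$ for $0\le s\le1$. Rank $r$ includes moves along polynomial arcs of degree $r$ in $S_2$.

## 3. Upper Bounds for the Error

Fix $u^0\in S_2$ which is not a solution, and let $u^*$ be as in Lemma 1. The positive constants $c,C$ may depend on the data, $u^0$ and $r$.

**Lemma 2.** *For $u$ near $u^*$ we have $(Au-Au^*,u-u^*)\ge c\|u-u^*\|^{\alpha+1}$.*

*Proof.* Choose $\rho>0$ so that each polyhedron of (P) meeting the closed ball of radius $\rho$ about $u^*$ contains $u^*$. For a unit vector $h$, the function $g(s)=(A(u^*+sh)-Au^*,h)$ is then a polynomial of degree at most $\alpha$ on $[0,\rho]$.

Adding the T-monotonicity inequalities for $(u,v)$ and $(v,u)$ gives $(Au-Av,u-v)>0$ for $u\ne v$. So $g$ increases from $g(0)=0$, and by compactness $g(\rho)\ge c$ uniformly in $h$. Equivalence of norms on polynomials of degree at most $\alpha$, applied to $t\mapsto g(st)$, gives

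$$g(\rho)\le C(\rho/s)^\alpha\max_{[0,s]}|g|=C(\rho/s)^\alpha g(s),\qquad 0<s\le\rho .$$

The lemma follows. ∎

Let $Q=\{u:u^0\le u\le u^*\}$ and $J=\{j:u^0_j<u^*_j\}$. For $y\in R^J$ with $y\ge0$, put

$$X(y)=\{u\in Q:\ \Phi_j(u)\ge-y_j\ \text{ for } j\in J\}.$$

This set is compact and contains $u^*$. By Lemma 1(a) it is closed under minima, so it has a least element $U(y)$.

For $j\notin J$, Lemma 1(a) gives $\Phi_j\ge0$ on $Q$. Hence $X(0)=\{u^*\}$ by Lemma 1(c), and $U(y)\to u^*$ as $y\to0$ by compactness. For small $y$ we therefore have $U_j(y)>u_j^0$ on $J$, and

$$\Phi_j(U(y))=-y_j,\qquad j\in J. \tag{3}$$

Indeed, if the $j$th inequality were strict, Lemma 1(a) would let us decrease the $j$th component without leaving $X(y)$.

**Lemma 3.** *There are a vector $\xi\in R^J$ with positive components, integers $p,q\ge1$, and a map $\varphi$ analytic at $0$, such that $\varphi(s)=U(s^q\xi)$ for small $s\ge0$, the map $\varphi-u^*$ vanishes to order exactly $p$ at $0$, and*

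$$q\le\mu\quad\text{or}\quad q\le\alpha p. \tag{4}$$

*Proof.* We use the following standard facts (see [3]). Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic subset of $R$ is a finite union of points and intervals. A bounded semialgebraic function of $t>0$ is, near $0$, a convergent power series in some $t^{1/q}$. The number of nonsingular complex solutions of a square polynomial system is at most the product of its degrees (Bézout's bound).

Identify the affine hull of $Q$ with $R^J$. For each $j\in J$ choose one polynomial piece of $(Au-f)_j$ or of $(u-Bu)_j$. These choices give finitely many polynomial maps $P:R^J\to R^J$. By Sard's theorem their critical values form a semialgebraic null set $Z$. By Fubini's theorem in polar coordinates, there is $\xi>0$ for which $\{t>0:-t\xi\in Z\}$ is null, and hence finite.

The curve $t\mapsto U(t\xi)$ is semialgebraic. So for all small $t>0$ the same pieces are active in (3), and a single $P$ satisfies

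$$P(U(t\xi))=-t\xi,\qquad \det P'(U(t\xi))\ne0.$$

Write $U(t\xi)=\varphi(t^{1/q})$ with $\varphi$ analytic and $q$ minimal. By (3), $\varphi$ is not constant, so $p$ is defined. For small complex $s\ne0$ we have $P(\varphi(s))=-s^q\xi$ and $\det P'(\varphi(s))\ne0$.

The $q$ maps $s\mapsto\varphi(\omega s)$, $\omega^q=1$, are distinct. Otherwise all exponents in $\varphi$ would be multiples of a divisor of $q$ greater than $1$, contrary to minimality. For small $s>0$ their values are therefore $q$ distinct nonsingular solutions of $P=-s^q\xi$.

If $J\ne N$, or if some row of $P$ comes from $u-Bu$, Bézout's bound gives $q\le\beta D^{n-1}=\mu$. Otherwise $A\varphi(s)=f-s^q\xi$ and $Au^*=f$. Lemma 2 then gives $\|\varphi(s)-u^*\|^\alpha\le Cs^q$, so $q\le\alpha p$. ∎

**Theorem 1.** *Assume (H) and (P), and let $u^0\in S_2$. For SCP, and for SA with any decomposition,*

$$\delta_k=O(k^{-1/(\mu-1)})\qquad\text{if }\mu>1.$$

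*If $\mu=1$, the convergence is at least linear.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $A$ on $Q$. Given $j$, choose $i$ with $j\in N_i$, and put $w=u^{k,i}$. Then $w_j\ge(Bu^k)_j$.

Let $v$ be $u^k$ with its $j$th component replaced by $w_j$. Lemma 1(a) gives $(Av)_j\ge(Aw)_j\ge f_j$, so $f_j-(Au^k)_j\le L(w_j-u^k_j)$. Together these inequalities give

$$-\Phi_j(u^k)\le L(u^{k+1}_j-u^k_j). \tag{5}$$

Put $t_k=\max_{j\in J}(-\Phi_j(u^k)/\xi_j)$. Then $t_k\to0$ and $u^k\in X(t_k\xi)$, so $U(t_k\xi)\le u^k\le u^*$. Since $\alpha\le\mu$, (4) gives $q/p\le\mu$. Thus for large $k$,

$$\delta_k\le Ct_k^{p/q}\le Ct_k^{1/\mu}.$$

With (5), this yields $\delta_{k+1}\le\delta_k-c\delta_k^\mu$ for large $k$, which settles the case $\mu=1$. If $\mu>1$ and the iteration does not terminate, then $\delta_{k+1}^{1-\mu}\ge\delta_k^{1-\mu}+c(\mu-1)$, and summation completes the proof. ∎

**Remark 2.** For an ordinary CP the exponent need not depend on $n$. If $B$ is constant, then for each $j\in J$ either $(Au^*-A\varphi(s))_j$ or $(u^*-\varphi(s))_j$ equals $s^q\xi_j$. Hence
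$$(Au^*-A\varphi(s),u^*-\varphi(s))\le Cs^q\|u^*-\varphi(s)\|,$$
and Lemma 2 gives $q\le\alpha p$. So Theorem 1 holds with $\alpha$ in place of $\mu$. By contrast, Section 4 attains $\mu=\alpha^{n-1}$ for $\alpha\ge2$ with a piecewise affine $B$ having only one nonconstant component.

**Theorem 2.** *Assume (H) and (P), and let $D^r<\mu$. For every $u^0\in S_2$ there is a sequence of rank $r$ which starts at $u^0$, converges to $u^*$, and satisfies*

$$\delta_k=O\big(k^{-(r+1)/(\mu-r-1)}\big).$$

*Proof.* By Theorem 1 we may assume $r\ge1$. Since $D^r<\mu$, we have $D\ge2$ and $r\le n-1$. Thus $D^r$ divides $\mu$, and $\mu\ge2D^r\ge\alpha+r$. Put $\vartheta=(\mu-r-1)/(r+1)>0$ and $\kappa=\max\{p,r+1\}$. Either alternative in (4) gives

$$p(r+1)\vartheta+\kappa\ge q. \tag{6}$$

Choose small $s_0,a\in(0,\frac12]$ and set $s_{l+1}=s_l-as_l^{1+p\vartheta}$. Then $s_l^p=O(l^{-1/\vartheta})$.

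Let $\pi_l$ be the polynomial curve of degree at most $r$ interpolating $\varphi$ at $r+1$ equally spaced nodes of $[s_{l+1},s_l]$, including both endpoints. Since $\|\varphi^{(r+1)}(s)\|\le Cs^{\kappa-r-1}$, (6) gives

$$\|\pi_l(s)-\varphi(s)\|\le Ca^{r+1}s_l^q,\qquad s_{l+1}\le s\le s_l,$$

with $C$ independent of $a$ and $l$.

For $j\in J$, (3) gives $\Phi_j(\varphi(s))\le-2^{-q}s_l^q\xi_j$ on this interval. Since $\Phi$ is locally Lipschitz, $\Phi_j(\pi_l(s))\le0$ if $a$ is small. For $j\notin J$, we have $\pi_l(s)\ge u^0$ with equality in component $j$, so $\Phi_j(\pi_l(s))\le\Phi_j(u^0)\le0$. Hence $\pi_l$ joins $\varphi(s_l)$ to $\varphi(s_{l+1})$ inside $S_2$ and inside an affine subspace of dimension at most $r$.

By (3) and Lemma 1(a), $\varphi_j(s_0)<u^*_j$ for $j\in J$. So SCP reaches some $u^{k_0}\ge\varphi(s_0)$. Continue with $u^{k_0+l}=\max\{u^{k_0},\varphi(s_l)\}$. The vectors $\varphi(s_l)$ increase with $l$, so this sequence has rank $r$. Its error is $O(s_l^p)$. ∎

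## 4. A Lower Bound

Let $D\ge2$. Put $d_1=\beta$, $d_2=\dots=d_n=D$ and $\eta=1/(8Dn^2)$. Define

$$\mu_0=c_0=1,\qquad \mu_i=d_i\mu_{i-1},\qquad c_i=\eta c_{i-1}^{d_i}\quad(1\le i\le n).$$

Then $\mu_n=\mu$, $c_i\le\eta c_{i-1}$ and $c_i\mu_i\le(8n^2)^{-i}$.

Let $g_i(s)=-\eta(-s)^{d_i}$ on $[-1,1]$, extended continuously by constants. Each $g_i$ has Lipschitz constant at most $1/(8n^2)$ and is negative for $s<0$. Introduce the linear forms

$$z_0=\frac1n\sum_{j\in N}u_j,\qquad z_i=u_i-z_0\quad(1\le i\le n),$$

and put $x(u)=-z_0$. Define $E:R^n\to R^n$ by

$$E_i(u)=z_i-g_i(z_{i-1})\quad(i<n),\qquad E_n(u)=z_n+\sum_{i=1}^ng_i(z_{i-1}).$$

The key property of this map is

$$E_1+\dots+E_n=g_n(z_{n-1}). \tag{7}$$

Let $I=N$ if $\alpha\le\beta$, and $I=\{1\}$ otherwise. The example is

$$\begin{array}{llll}(Au)_i=z_i+u_i,& f_i=-3n,& (Bu)_i=\min\{u_i-E_i(u),0\},& i\in I,\\ (Au)_i=E_i(u),& f_i=0,&(Bu)_i=-3n,& i\notin I.\end{array} \tag{8}$$

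**Lemma 4.** *The data (8) satisfy (H) and (P), and are polynomial on $[-1,0]^n$. Moreover,*

$$(Au-Av,u-v)\ge\|u-v\|^2/(5n). \tag{9}$$

*Every subsolution is nonpositive. If $u\le0$, then $\Phi(u)\le E(u)$, with equality when $x(u)\le1$.*

*Proof.* Condition (P) is clear from the choice of $I$. Taking divided differences of the $g_i$, write

$$E(u)-E(v)=(K+H)(u-v),\qquad K=\mathrm{Id}-ee^T/n.$$

Each form $z_i$ has norm at most $1$. So the last row of $H$ has norm at most $1/(8n)$, and the others have norm at most $1/(8n^2)$. In particular $|H_{ij}|<1/n$, and the Frobenius norm of $H$ is at most $3/(16n)$. Thus $u\mapsto u-E(u)$ is order-preserving. So is $B$, and $B\le0$.

Similarly $Au-Av=M(u-v)$, where $M$ is the sum of $K$, the diagonal indicator matrix of $I$, and $H$ with its rows in $I$ set to zero. The off-diagonal entries of $M$ are nonpositive.

If $h=te+y$ with $y\perp e$, then $(Kh,h)=\|y\|^2$ and $t=h_1-y_1$. Hence $\|h\|^2\le(2n+1)((Kh,h)+h_1^2)$. Since $1\in I$,

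$$(Mh,h)\ge\Big(\frac1{2n+1}-\frac3{16n}\Big)\|h\|^2\ge\frac{\|h\|^2}{5n}.$$

This proves (9) and coercivity. Strict T-monotonicity follows from $(Mh,h^+)\ge(Mh^+,h^+)$.

For $u\in S_2$, applying (2) with $w=0$ and $\psi=Bu$ gives $u\le0$. For any $u\le0$ we have $u-E(u)\le0$, so $(u-Bu)_i=E_i(u)$ on $I$. Thus $E_i(u)$ is one of the two terms defining $\Phi_i(u)$, for every $i$. If also $x(u)\le1$, then $u\ge-ne$ and the other term is positive. Finally, $|z_i|\le1$ on $[-1,0]^n$, so the data are polynomial there. ∎

For $0\le s\le1$, let $\gamma(s)$ be the point with coordinates $z_i=-c_is^{\mu_i}$, $0\le i<n$. Put $\varepsilon(s)=2nc_ns^\mu$. The bounds on $c_i\mu_i$ give

$$|\gamma_j'(s)+1|\le\tfrac1{16}\quad(j\in N),\qquad 0\le\varepsilon'(s)\le\tfrac1{256},\qquad \varepsilon(s)\le\tfrac1{256}s^\mu. \tag{10}$$

So all components of $\gamma(s)$ are negative for $s>0$. Also $E(\gamma(s))=(0,\dots,0,-c_ns^\mu)$, and hence $\gamma(s)\in S_2$. The next lemma confines all subsolutions near $0$ to a thin tube around this curve.

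**Lemma 5.** *The only solution of (1), (8) is $u^*=0$. If $u\in S_2$ and $s=x(u)\le1$, then*

$$\sum_{i\in N}|E_i(u)|\le2c_ns^\mu,\qquad |z_i(u)+c_is^{\mu_i}|\le2c_ns^\mu\quad(0\le i<n), \tag{11}$$

$$|u_j-\gamma_j(s)|\le\varepsilon(s)\quad(j\in N). \tag{12}$$

*If in addition $w\in S_2$ is behind $u$, then*

$$x(w)\ge s-3\varepsilon(s). \tag{13}$$

*Proof.* Suppose $E(u)\ge0$ or $E(u)\le0$. By (7),
$$\Delta:=\sum_{i\in N}|E_i(u)|=|g_n(z_{n-1})|.$$
Let $\zeta_0=z_0$ and $\zeta_i=g_i(\zeta_{i-1})$. For $1\le i<n$ we have $|z_i-\zeta_i|\le|E_i|+|z_{i-1}-\zeta_{i-1}|$. Therefore

$$|z_i-\zeta_i|\le\Delta\quad(i<n),\qquad |g_n(z_{n-1})-\zeta_n|\le\Delta/2. \tag{14}$$

Clearly $0$ is a solution. By Lemma 4, any solution satisfies $u\le0$ and $E(u)\ge0$. Then (14) gives $\zeta_n\ge0$, so $z_0\ge0$ and $u=0$.

If $u\in S_2$ and $s\le1$, then $E(u)\le0$ and $\zeta_i=-c_is^{\mu_i}$. Now (14) gives $\Delta\le2c_ns^\mu$ and (11). Since $u_j=z_0+z_j$ and $z_n=-z_1-\dots-z_{n-1}$, we obtain (12).

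For (13) we may assume $x(w)<s$. Choose $j$ with $w_j\le u_j$. By (10) and (12),
$$\tfrac{15}{16}(s-x(w))\le\gamma_j(x(w))-\gamma_j(s)\le2\varepsilon(s),$$
which proves (13). ∎

From now on let $D^r<\mu$, and put

$$\theta=\frac{\mu-D^r}{r+1}.$$

As before, $r\le n-1$ and $\mu\ge2D^r$. Since $r+1\le D^r$ and $(r+1)^2\le4D^r$, we have $1\le\theta\le\mu-1$ and

$$7(r+1)\le7D^r\le28\theta^2<32^\theta. \tag{15}$$

We show that an $r$-dimensional affine subspace can follow the tube only for a short distance. The proof uses an elementary power sum argument of Turán's type [11].

**Lemma 6.** *Let $0<s\le1/32$. Let $\Gamma\subset S_2$ be connected and contained in an affine subspace of dimension at most $r$. If $x(w)\ge s$ for some $w\in\Gamma$, then*

$$x(v)\ge s\,(1-6(r+1)s^\theta)\qquad\text{for all }v\in\Gamma.$$

*Proof.* Put $h=6s^\theta$, so that $D^rh<1$ by (15). Suppose the assertion fails. By connectedness and $\exp(-t)\ge1-t$, the set $\Gamma$ contains points $w^l$ with

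$$x(w^l)=s\exp(-lh),\qquad l=0,\dots,r+1.$$

Let $\Lambda=\{0,\dots,r\}$ if $\beta\ge2$, and $\Lambda=\{1,\dots,r+1\}$ if $\beta=1$. In the latter case $r\le n-2$. In both cases the indices $i\in\Lambda$ are less than $n$, and their exponents $\mu_i$ are distinct integers in $[1,D^r]$.

The map $u\mapsto(z_i)_{i\in\Lambda}$ sends $\Gamma$ into an affine hyperplane of $R^{r+1}$. So there are numbers $\lambda,\lambda_i$ with $\max_i|\lambda_i|=1$ and

$$\sum_{i\in\Lambda}\frac{\lambda_iz_i}{c_is^{\mu_i}}=\lambda\qquad\text{on }\Gamma.$$

Put $\omega_i=\exp(-\mu_ih)$ and $y_l=\lambda+\sum_{i\in\Lambda}\lambda_i\omega_i^l$. Evaluating the relation at $w^l$ and using (11), we get

$$|y_l|\le2(r+1)\eta\, s^{\mu-D^r}\le s^{(r+1)\theta}.$$

Choose $j$ with $|\lambda_j|=1$, and let

$$T(t)=(t-1)\prod_{i\in\Lambda\setminus\{j\}}(t-\omega_i)=\sum_{l=0}^{r+1}a_lt^l.$$

Then $\sum_l|a_l|\le2^{r+1}$ and $\sum_la_ly_l=\lambda_jT(\omega_j)$. Hence $|T(\omega_j)|\le(2s^\theta)^{r+1}$.

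On the other hand, since $D^rh<1$, any two of the numbers $1$ and $\omega_i$, $i\in\Lambda$, differ by more than $h/3=2s^\theta$. So $|T(\omega_j)|>(2s^\theta)^{r+1}$, a contradiction. ∎

**Theorem 3.** *Let $n\ge2$, $\alpha,\beta\ge1$ and $r\ge0$ be integers with $D^r<\mu$. The data (8) satisfy (H) and (P), and (1) has the unique solution $u^*=0$. Every sequence of rank $r$ for this problem satisfies*

$$\delta_{k+1}\ge\delta_k\,\big(1-7(r+1)\delta_k^\theta\big)\qquad\text{whenever }\delta_k\le1/32. \tag{16}$$

*If $u^0\ne u^*$, there is $c>0$ such that*

$$\delta_k\ge c\,k^{-(r+1)/(\mu-D^r)}\qquad\text{for all }k\ge1. \tag{17}$$

*In particular, for $D\ge2$ the exponent in Theorem 1 is best possible for SCP and for SA with every decomposition.*

*Proof.* The first assertions are in Lemmas 4 and 5. Subsolutions are nonpositive, so $\delta_k=x(u^k)$. Let $u\in S_2$ with $0<s=x(u)\le1/32$. We estimate the three operations that make up $F_r$.

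*The searches.* Apply (13), and then Lemma 6 with $s-3\varepsilon(s)$ in place of $s$. Every $v\in C_r(u)$ satisfies

$$x(v)\ge\sigma:=(s-3\varepsilon(s))(1-6(r+1)s^\theta),$$

and $0<\sigma\le s$ by (10) and (15).

*The supremum.* By (10), each component of $\gamma(t)+\varepsilon(t)e$ decreases on $[0,1]$. So by (12), every subsolution $v$ with $\sigma\le x(v)\le1$ satisfies

$$v\le\gamma(\sigma)+\varepsilon(\sigma)e. \tag{18}$$

If $v\in S_2$ and $x(v)>1$, then $v'=\max\{v,\gamma(1)\}$ is a subsolution behind $\gamma(1)$. By (13), $\sigma\le x(v')\le1$. Thus (18) holds for $v'$, and hence for $v$. Consequently $\bar u=\sup C_r(u)$ satisfies

$$\sigma-\varepsilon(s)\le x(\bar u)\le s.$$

*The CP solve.* Put $w=F\bar u$ and $d=w-\bar u$. Then $-ne\le\bar u\le w\le0$. For $i\in I$ we have $(Aw-f)_i>0$, so $w_i=(B\bar u)_i$ and $d_i=|E_i(\bar u)|$. Also $|(Aw-A\bar u)_i|\le2\|d\|$ for these $i$. For $i\notin I$ we have $w_i>-3n$, so $(Aw)_i=0$ and $(Aw-A\bar u)_i=|E_i(\bar u)|$. By (9) and (11),

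$$\frac{\|d\|^2}{5n}\le(Aw-A\bar u,d)\le2\|d\|\sum_{i\in N}|E_i(\bar u)|\le4c_ns^\mu\|d\|.$$

Hence $\|d\|\le10\varepsilon(s)$.

Combining the three estimates with (10) and $\theta\le\mu-1$, we obtain

$$x(F_ru)\ge s-6(r+1)s^{1+\theta}-14\varepsilon(s)\ge s-7(r+1)s^{1+\theta}.$$

This proves (16).

For (17), let $v^0=\max\{u^0,\gamma(1/32)\}$, $v^{k+1}=F_rv^k$ and $s_k=x(v^k)$. Then $0<s_0\le1/32$. Since $F_r$ is order-preserving, $u^k\le v^k$ and so $\delta_k\ge s_k$. By (15), $7(r+1)s_k^\theta$ is bounded by a constant less than $1$. Therefore (16) gives $s_k>0$ and

$$s_{k+1}^{-\theta}\le s_k^{-\theta}\big(1-7(r+1)s_k^\theta\big)^{-\theta}\le s_k^{-\theta}+C.$$

Summation yields (17). The last assertion is the case $r=0$. ∎

**Remark 3.** The bound is not only asymptotic. By (16), halving an error $0<\delta_0\le1/32$ takes at least $\delta_0^{-\theta}/(14(r+1))$ steps. For $\alpha=1$, $\beta=2$ and $r=n-1$, this is at least

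$$\frac{32^{\,2^{n-1}/n}}{14n}.$$

With ten unknowns and unrestricted parallel searches in nine-dimensional subspaces, more than $10^{74}$ steps are needed.

**Remark 4.** The exponents in Theorems 2 and 3 coincide when $r=0$. They also coincide when $r=1$ and $D=2$, so for piecewise quadratic data the best worst-case order in rank $1$ is exactly $k^{-1/(2^{n-1}-1)}$. In the other cases with $D^r<\mu$, they differ by a factor of at most $(1-D^r/\mu)^{-1}\le2$, and we have not closed this gap.

Theorem 2 does not bound the cost of finding its moves. Theorem 3 does not cover general methods whose steps pass outside $S_2$.
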